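# How Far Can Addressing Alone Move a Frozen Transformer? A Depth Threshold for Position-Only Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextualized equivariant positional encoding (TAPE) makes it possible to fine-tune a transformer through its positions alone. This changes where the frozen model looks, but writes nothing into its token features. We ask which outputs such tuning can produce. We study pre-norm transformers of fixed depth $T$, width $C$ and $H$ heads, with Gaussian value, output and down-projection matrices. On strings of sufficient polynomial length $N$, the best attainable cosine with a random target has order $\min\{1,\sqrt{H^{T-1}/C}\}$, up to a factor $\sqrt{\log N}$. The relevant resource is therefore the number of paths through the heads. For $H=C^\gamma$ with $1/\gamma$ not an integer, the limiting cosine jumps from zero to one at exactly $\lceil1/\gamma\rceil+1$ layers. With one further layer, a single shift-invariant adapter approximates arbitrary targets on a whole dataset to any precision.

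## 1. Introduction

An attention head selects positions and then transports their contents. Zhu et al. (2025) give the selection step a representation of its own. In their method, TAPE, each token carries positional frames that are updated from the context at every layer. The frames affect token features only through attention scores. They also attach these updates to a frozen rotary (RoPE) model for fine-tuning.

Their expressivity theorem chooses all the weights of the network, so it does not apply to a frozen model. We study the question that this leaves:

> *If only its positions are tuned, what can a frozen transformer be made to output?*

Existing universality theorems for frozen networks alter weights, normalization parameters or continuous prompts (Zeng & Lee, 2024; Giannou et al., 2023; Petrov et al., 2024b). Each has a trainable path into the token features. A positional adapter can only change the coefficients in convex combinations of frozen values.

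This control is weak in a single layer. Choosing the best of $N$ values in each of $H$ random heads gives a cosine of about $\sqrt{H\log N/C}$ with a typical target. If layers merely added such gains, no fixed depth would help. We show that the gains multiply, because earlier tokens can be re-addressed to produce the values that a later token needs.

We make three contributions.

- We bound what any choice of attention weights, soft or hard, can achieve on a random frozen backbone (Theorem 4.1).
- We give routings that match this bound up to a logarithmic factor, and that reach every target with one more layer (Theorem 4.2).
- We realize these routings with TAPE's own update rule (Proposition 3.1), which yields an exact depth threshold for fine-tuning (Corollary 4.3).

## 2. Preliminaries

The vocabulary $\mathcal V\subset\mathbb R^C$ is a finite set of unit vectors whose pairwise inner products lie in $[-1/4,1/4]$. A string $u=(x^{(0)}_1,\dots,x^{(0)}_N)$, $N\ge2$, starts with a token [bos] that occurs nowhere else. We write $C=Hd$ with $d\ge4$ even, and $[a_h]$ for the concatenation of $a_1,\dots,a_H\in\mathbb R^d$.

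### 2.1. The Frozen Backbone

Let $\nu(x)=x/\sqrt{|x|^2+\varepsilon}$, with $0<\varepsilon\le1$, be RMS normalization at unit scale. Layer $t=1,\dots,T$ computes

$$\tilde x_i^{(t)}=x_i^{(t-1)}+O^{(t)}\Big[V_h^{(t)}\sum_{j\le i}A^{(t,h)}_{ij}\,\nu\big(x_j^{(t-1)}\big)\Big],\qquad x_i^{(t)}=\tilde x_i^{(t)}+U^{(t)}f^{(t)}\big(\nu(\tilde x_i^{(t)})\big).\tag{1}$$

The matrices $V_h^{(t)}\in\mathbb R^{d\times C}$, $O^{(t)}\in\mathbb R^{C\times C}$ and $U^{(t)}$ have independent $\mathcal N(0,1/C)$ entries.

The hidden layer $f^{(t)}$ is any fixed real-analytic map on $\mathbb R^C$ with at most $\beta C$ outputs. On the unit ball it must be $\beta$-Lipschitz and bounded in norm by $\beta$. An example is $y\mapsto C^{-1/2}\mathrm{GELU}(\sqrt C\,Wy)$ with $\|W\|=O(1)$.

The query and key matrices are independent of the other weights and have an arbitrary joint density.

### 2.2. Position-Only Adapters

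We use Eqs. 6–8 of Zhu et al. (2025). In each head, split the query and key computed from $\nu(x_i^{(t-1)})$ into blocks $q_{i,m},k_{i,m}\in\mathbb R^2$. Each block has a frame $e_{i,m}^{(t)}\in\mathbb R^{2\times2}$, and

$$\alpha_{ijm}=q_{i,m}^\top e^{(t)}_{i,m}e_{j,m}^{(t)\top}k_{j,m},\qquad A_{ij}=\operatorname{softmax}_{j\le i}\Big(\sum_m\alpha_{ijm}\Big).\tag{2}$$

The first frames are those of RoPE (Su et al., 2024): $e^{(1)}_{i,m}$ is the rotation by $\theta_mi$. We assume that $\theta_m/\pi$ is irrational, as it is for the standard frequencies. The update is

$$\tilde e^{(t)}_{i,m}=\sum_{j\le i}\operatorname{softmax}_j(\alpha_{ijm})\,e^{(t)}_{j,m},\qquad e^{(t+1)}_{i,m}=e^{(t)}_{i,m}+\Psi^{(t)}_m\big(\tilde x^{(t)}_i\big)\,\tilde e^{(t)}_{i,m}.\tag{3}$$

An *adapter* consists of the MLPs $\Psi^{(t)}_m:\mathbb R^C\to\mathbb R^{2\times2}$ for all layers, heads and blocks. Nothing else is trained. In particular, we do not train the post-attention linear layer that Zhu et al. also update.

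This is the block-diagonal case of their unshared parameterization $W_2\psi(\cdot)W_1^\top$. Shifting all indices multiplies the frames of each frequency on the right by a common rotation. That operation preserves (2) and commutes with (3), so every tuned model is shift invariant.

**Conventions.** The depth $T\ge2$ is fixed. Constants $c,\kappa>0$ depend only on $T$ and $\beta$, and may change from line to line. We assume $d\ge\kappa\log(NH)$ throughout. Strings are chosen independently of the weights. "With high probability" means with probability at least $1-e^{-cd}$.

## 3. Our Approach

### 3.1. Routings as Controls

A *routing* of $u$ is a choice of causal stochastic matrices $A^{(t,h)}$ for $t\ge2$. The first layer keeps its RoPE attention, since no adapter acts before it. A routing determines all states through (1). Define the *steering power*

$$s(u)=\mathbb E_z\ \sup_{\text{routings}}\ \cos\big(z,x_N^{(T)}\big),$$

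where $z$ is uniform on the unit sphere and $\cos(z,0)=0$. This is a random variable in the backbone weights. Every adapter induces a routing, so $s(u)$ bounds the performance of all adapters.

### 3.2. Realizing Routings with TAPE

Put $P=6dH^{T-2}$. If $N\ge P+2$, call the last $P$ positions the *workspace*. A routing is *admissible* if every head in every layer $t\ge2$ behaves as follows:

- outside the workspace, it attends only to [bos];
- inside the workspace, it attends to a single position, except that at position $N$ it may instead use any distribution on earlier workspace positions.

Causality forces strings with a common prefix to route that prefix in the same way. We call a finite dataset *separated* if every string has a workspace, and no prefix ending in a workspace belongs to two strings. Appending $P$ copies of a new pause token (Goyal et al., 2024) separates any dataset of distinct strings.

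**Proposition 3.1 (Realization).** *Almost surely, the following holds for every separated dataset. Given one admissible routing for each string, there is a single adapter whose attention matrices, and hence states, approximate those of all the routings to any prescribed precision.*

### 3.3. Routing Trees

Suppose that $n\ge2$ distinct tokens occur before the workspace. Choose one position for each, and call these positions *sources*.

A *2-tree* is one workspace position. In layer 2, each of its heads selects a source.

For $t>2$, a *$t$-tree* consists of $H$ disjoint $(t-1)$-trees followed by a root. The root attends to [bos] in layers $2,\dots,t-1$. In layer $t$, its head $h$ attends to the root of subtree $h$.

A $t$-tree occupies at most $2H^{t-2}$ positions and contains $H^{t-1}$ free choices of source. Choices in disjoint trees do not interact. The main task is to show that these choices remain useful after passing through the frozen projections, MLPs and normalizations.

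## 4. Theoretical Analysis

**Limits of Addressing.** The first result holds for all routings simultaneously, including those chosen with knowledge of every weight.

**Theorem 4.1 (Upper Bound).** *For every string of length $N$, with high probability,*

$$s(u)\le\kappa\sqrt{H^{T-1}\log N/C}.$$

The proof also covers a much larger class of interventions. Suppose that the string, its length and the attention in all $T$ layers may depend on the target. If $d\ge\kappa\log(|\mathcal V|H)$, the bound becomes $\kappa\sqrt{H^T\log|\mathcal V|/C}$. For polynomial vocabularies, discrete prompting and arbitrary query–key tuning together can therefore save at most one layer.

**Power of Addressing.** Routing trees attain the upper bound, with $\log n$ in place of $\log N$.

**Theorem 4.2 (Lower Bound and Universality).** *Let $H\ge\kappa$ and $N\ge P+2$. Let $n$ be the number of distinct tokens before the workspace, and put $\Lambda=H^{T-1}\log n/C$. The following hold even when only admissible routings are allowed.*

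1. *With high probability, $s(u)\ge c\min\{1,\sqrt\Lambda\}$.*
2. *If $H\to\infty$ and $\Lambda\to\infty$, then $s(u)\to1$ in probability.*
3. *If $\Lambda\ge\kappa H$, then with high probability every vector in the unit ball equals $x_N^{(T)}$ for some routing.*

When $n\ge N^{\Omega(1)}$, the two theorems determine $s(u)$ up to a constant.

Part 1 uses only hard attention, and in that setting it is optimal among all backbones. Under hard attention a state is determined by $H+1$ states of the previous layer. Any backbone, trained or not, thus has at most $N^{(H+1)^{T-1}}$ possible outputs on $u$. Its hard-attention steering power obeys the bound of Theorem 4.1.

**The Depth Threshold.** Give the strings of a dataset independent uniform unit targets. Let $\mathrm{Fit}$ be the supremum, over adapters, of the mean cosine between targets and final states.

**Corollary 4.3.** *Fix $\gamma\in(0,1)$ with $1/\gamma\notin\mathbb Z$, and put $T^*=\lceil1/\gamma\rceil+1$. Let $C\to\infty$ and $H=C^{\gamma+o(1)}$. Consider separated datasets of strings of length $C^{O(1)}$.*

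1. *If $T<T^*$, then $\mathrm{Fit}\to0$ in probability.*
2. *If $T\ge T^*$, then $\mathrm{Fit}\to1$ in probability.*
3. *If $T\ge T^*+1$ and there are at most $e^{cd}$ strings, then with probability tending to one, adapters approximate every assignment of targets in the unit ball to any precision.*

For example, take $H=C^{0.4}$. Three layers give vanishing cosine, four give cosine tending to one, and five give universality.

## 5. Conclusion

Addressing alone can reprogram a random frozen transformer, and the transition occurs when the number $H^{T-1}$ of controllable paths passes the width.

These are results about representation. The adapters interpolate a finite dataset, and we give no bound on their weights and no training guarantee. We do not prove universality for trained backbones, or for the version of TAPE that shares adapter weights across frequencies. The least sufficient workspace remains open, as does the need for the extra layer in Corollary 4.3(3).

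## A. More Related Work

**Tuning Frozen Networks.** The closest precedent is Giannou et al. (2023), who tune only the normalization layers of a random network. Zhong & Andreas (2024) train only the embedding layers of random transformers. Dong et al. (2025) freeze queries and keys and train the rest, which is the complement of our setting. Petrov et al. (2024a) show that a prefix adds a bias to a layer but cannot change its relative attention over the content. Positional adapters have the opposite restriction. We know of no earlier threshold theorem for tuning attention alone.

**Rotary Encodings.** Recent work studies the languages recognized with RoPE (Jerad et al., 2026), copying (Guo et al., 2026) and rotated values (García-Castellanos et al., 2026). These works concern the choice of architecture rather than the control of a frozen model.

**Borrowed Ideas.** Path expansions of attention appear in Elhage et al. (2021) and Dong et al. (2021). Giryes et al. (2016) use Gaussian width to study random layers. Nikolaou et al. (2025) use analyticity to prove that distinct prompts have distinct states. Jiang & Haghtalab (2025) use a fixed-point argument to prove surjectivity of pre-norm blocks with free continuous inputs. The geometric tools in B.5 are classical.

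## B. Deferred Proofs

**Notations.** For a bounded set $S$, its Gaussian width is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, where $g$ is standard Gaussian. Its radius is $\sup_{x\in S}|x|$. We write $B$ for the unit ball and omit layer indices when they are clear.

We reveal the query and key matrices first, and then $V,O,U$ in that order, layer by layer. Each auxiliary lemma is applied to sets determined by matrices already revealed. We use $O(TN^2H)$ events, each failing with probability at most $\kappa e^{-cd}$, so with high probability all of them hold. They include $\|O\|\le3$ and $\|U\|\le2+\sqrt\beta$.

The *idle routing* sends every head in layers $t\ge2$ to [bos]. For this routing, with high probability and for all $i,j,t$,

$$|x_i^{(t)}|\le\kappa,\qquad\big|\langle x_j^{(0)},x_i^{(1)}-x_i^{(0)}\rangle\big|\le\frac1{8T}.\tag{4}$$

Indeed, the vector read by a head lies in $B$ and is independent of its value matrix. Lemma B.2, applied to a single point, bounds its image by $2/\sqrt H$. Each layer therefore adds a vector of bounded norm. The inner product in (4) is a sum of two conditionally centered Gaussian variables of variance $O(1/C)$.

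### B.1. Proof of Proposition 3.1

Fix a dataset; there are only countably many. By causality, states and frames can be indexed by the prefixes $v$ of its strings. Temporarily treat all frames of layers $2,\dots,T$ as free variables $E$, one frame per layer, prefix, head and block.

**Generic Nondegeneracy.** The following functions are jointly analytic in the weights and $E$:

$$|\tilde x_v^{(t)}-\tilde x_{v'}^{(t)}|^2\ \ (v\ne v'),\qquad\det\tilde e^{(t)}_{v,m},\qquad\det[q^{(t)}_{v,m},k^{(t)}_{v,m}].\tag{5}$$

We show that none vanishes identically.

For the third, set all $V$ and $U$ to zero. The states are then nonzero embeddings, and we can choose linearly independent query and key blocks.

For the second, take identity frames if $t\ge2$. If $t=1$, take zero queries. The resulting average of consecutive rotations is invertible because $\theta_m/\pi$ is irrational.

For the first, set all $U$, and all $V$ after layer 1, to zero. Then $\tilde x^{(t)}=\tilde x^{(1)}$. If the last tokens of $v,v'$ differ, set $V^{(1)}=0$ too. Otherwise, since [bos] occurs only at the start, the prefixes have different tokens $a,b$ at some common distance $r$ from their ends. Rank-one query and key matrices give the last position $i$ of either prefix the logits

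$$\lambda\,\langle a+b,x_j^{(0)}\rangle\cos\big(\theta_1(i-j-r)\big).$$

The inner product has the same value, at least $3/4$, on $a$ and $b$. Its absolute value is at most $1/2$ on other tokens. Hence $j=i-r$ is the unique maximizer in both prefixes. As $\lambda\to\infty$, the head reads $\nu(a)$ in one and $\nu(b)$ in the other, and suitable $V,O$ distinguish them.

The zero set of a nonzero analytic function has measure zero. By Fubini's theorem, for almost all weights, the set of $E$ at which every function in (5) is nonzero is dense. Call these $E$ *regular*.

**Regular Frames Come from an Adapter.** Prescribe

$$\Psi_m^{(t)}(\tilde x_v^{(t)})=\big(e^{(t+1)}_{v,m}-e^{(t)}_{v,m}\big)\big(\tilde e^{(t)}_{v,m}\big)^{-1}.$$

The arguments are finitely many distinct points, so a two-layer MLP interpolates these values. By induction on $t$, update (3) produces exactly $E$.

**Choosing the Frames.** Fix $\delta>0$. Suppose that frames before layer $t$ give attention errors below $\delta$. Perturb them, keeping this property, so that the third function in (5) is nonzero at layer $t$. We can then prescribe $\xi=e^\top q$ and $\zeta=e^\top k$ independently in each block. The block contributes $\langle\xi_i,\zeta_j\rangle$ to the logit. For each head, make the following choices.

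- In block 1, put $\zeta_j=(\cos j,\sin j)$. A row that should select position $j^*$ gets $\xi_i=\lambda\zeta_{j^*}$. The row with a general distribution, if there is one, gets $\xi_N=0$.
- In block 2, that row gets $\xi_N=(1,0)$, and all other rows get zero. Put $\zeta_j=(\log(p_j+1/\lambda),0)$, where $p$ is its desired distribution. Take $p=0$ if there is no such row.
- All other frames are zero.

These choices agree on shared prefixes, which attend to [bos] and have $p_j=0$. As $\lambda\to\infty$, the attention matrices converge to the desired ones. After treating all layers, perturb $E$ to a regular point. Finally, the states in (1) are continuous in the attention matrices. $\square$

### B.2. Proof of Theorem 4.1

We may assume $H^{T-1}\log N\le cC$ for a sufficiently small $c$, since otherwise the bound is trivial. Let $X_t$ be the set of states $x_i^{(t)}$ over all positions and routings. We prove by induction that

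$$w(X_t)\le\kappa\sqrt{H^{t-1}\log N},\qquad\langle x_i^{(0)},x_i^{(t)}\rangle\ge1-\frac t{2T}\ \text{ for every routing}.\tag{6}$$

For $t=1$ there are at most $N$ states, and (6) follows from (4).

For $t\ge2$, put $D=\operatorname{conv}\nu(X_{t-1})$. States in $X_{t-1}$ have norm at least $1/2$, so Lemma B.3 gives $w(D)\le2w(X_{t-1})\le\sqrt d$. Every concatenation of head outputs belongs to

$$Z=V_1D\times\dots\times V_HD.$$

Lemma B.1 gives $w(V_hD)\le(w(D)+1)/\sqrt H$, so $w(Z)\le\sqrt H(w(D)+1)$. Lemma B.2 shows that $Z$ has radius at most 3.

The vector $-\sqrt C\,O^\top x_i^{(0)}$ is standard Gaussian and independent of $Z$. Gaussian concentration gives

$$\sup_{a\in Z}-\langle x_i^{(0)},Oa\rangle\le\frac{w(Z)}{\sqrt C}+\frac1{8T}\le\frac1{4T}.\tag{7}$$

Thus the set $\tilde X_t\subset X_{t-1}+OZ$ of intermediate states stays at distance at least $1/2$ from zero. Its width is at most $w(X_{t-1})+3w(Z)$.

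The set $F=f(\nu(\tilde X_t))$ has radius at most $\beta$ and width at most $2\beta w(\tilde X_t)$. Since $X_t\subset\tilde X_t+UF$, the width bound in (6) follows. Repeating (7) with $U,F$ in place of $O,Z$ gives the inner-product bound.

By Lemma B.3, the set of final directions has width at most $2w(X_T)$. Dividing by $\mathbb E|g|\ge\frac34\sqrt C$ proves the theorem. $\square$

For the extension stated after the theorem, start the same induction at $X_0=\mathcal V$. Take the union bound in (7) over tokens instead of positions.

### B.3. Proof of Theorem 4.2

**The Sources.** Consider sources $i,j$ with tokens $a\ne b$. By (4),

$$\langle a-b,x_i^{(1)}\rangle\ge\tfrac12,\qquad\langle a-b,x_j^{(1)}\rangle\le-\tfrac12.$$

Both states have bounded norm, so their normalizations are at distance at least $c$. By Sudakov's inequality, the normalized source states have width at least $w_1=c\sqrt{\log n}$.

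**The Trees.** We claim that the root of each $t$-tree can attain a finite set of layer-$t$ states whose normalization has width at least

$$w_t=c\min\Big\{\sqrt{H^{t-1}\log n},\ \sqrt C\Big\}.\tag{8}$$

This set depends only on the first $t$ layers.

Let $D_h$ be the normalized set supplied by subtree $h$, or the normalized source set when $t=2$. Put $\omega=\min\{w_{t-1},\sqrt d\}\ge c$. By Lemma B.3, we may discard points until $\omega\le w(D_h)\le\omega+1$.

The root can attain every concatenation in $Z=V_1D_1\times\dots\times V_HD_H$. Lemma B.2 bounds the radius of each factor by $4/\sqrt H$, so $Z$ has radius at most 4. Lemma B.1, with deviation $\omega/(4\sqrt H)$, gives

$$w(Z)=\sum_hw(V_hD_h)\ge\tfrac12\sqrt H\,\omega.$$

Before layer $t$, the root is in its idle state $x$. It can therefore attain

$$G=\{x+Oa+Uf(\nu(x+Oa)):a\in Z\},$$

which has radius at most $\kappa$. Applying Lemma B.1 to $O$ and then to $U$, each with deviation 1, yields

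$$w(G)\ge\tfrac34w(Z)-2.$$

Lemma B.3 now gives $w(\nu(G))\ge c\sqrt H\,\omega$, since $H\ge\kappa$ absorbs the additive losses. This proves (8).

The same estimate holds for $x/|x|$ in place of $\nu(x)$. A $T$-tree rooted at position $N$ therefore proves part 1. Every unspecified head attends to [bos], here and below.

**The Last Position.** Let $t\in\{T-1,T\}$ with $t\ge3$. Assign $d+1$ disjoint $(t-1)$-trees to each head of position $N$ in layer $t$. For both values of $t$ together, this uses at most $4(d+1)H^{T-2}+1\le P$ positions. Put

$$R_t=\frac{w_{t-1}}{\sqrt d}-2\ \ge\ c\min\Big\{\sqrt{H^{t-1}\log n/C},\ \sqrt H\Big\}-2,\tag{9}$$

and suppose $R_t>0$.

If $D$ is the normalized set of any tree assigned to head $h$, Lemma B.2 gives

$$\operatorname{conv}(V_hD)\supset(R_t/\sqrt H)B.$$

By the colorful Carathéodory theorem, each point of this ball is a convex combination of one attainable value from each of the $d+1$ trees. Set the trees to those values and attend to their roots with those coefficients. Different heads use different trees. Consequently,

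$$\text{position }N\text{ can receive any }[a_h]\text{ with }\max_h|a_h|\le R_t/\sqrt H\text{ in layer }t.\tag{10}$$

The choices for the two layers can be made independently.

**Random Targets.** In part 2 we have $T\ge3$, because $\log n\le d$. Also $R_T\to\infty$ by (9). Keep position $N$ idle until layer $T$, and write $O=O^{(T)}$.

Fix $\tau\in(0,1)$. Let $\Pi$ project onto the left singular vectors of $O$ with singular value at least $\tau$. For a target $z$, put $a=O^{-1}\Pi z$, so that $|a|\le1/\tau$.

Multiplying $O$ on the right by an orthogonal matrix preserves its law and $\Pi$, and rotates $a$. The law of $a$ is therefore rotation invariant. With high probability, every block satisfies $|a_h|\le2/(\tau\sqrt H)$.

By (10), we can supply $\frac12\tau R_Ta$. The idle state and the last MLP output have bounded norm, so

$$\big|x_N^{(T)}-\tfrac12\tau R_T\Pi z\big|\le\kappa.$$

The quarter-circle law gives $\mathbb E|z-\Pi z|^2\le\tau$ for large $C$. By Markov's inequality, the cosine is at least $\sqrt{1-\sqrt\tau}-o(1)$ with probability at least $1-\sqrt\tau-o(1)$, over weights and targets. Letting $\tau\to0$ gives $\mathbb E\,s(u)\to1$. Since $s(u)\le1$, part 2 follows.

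**All Targets.** In part 3 we have $T\ge4$, again because $\log n\le d$. By (9), $R=\min\{R_{T-1},R_T\}$ exceeds any required constant once the constant in the hypothesis is large enough.

Keep position $N$ idle through layer $T-2$. Put $\Gamma=[O^{(T-1)},O^{(T)}]$, and let $Q\subset\mathbb R^{2C}$ consist of the vectors whose $2H$ blocks have norm at most $1/\sqrt H$. By (10), every $a\in RQ$ can be supplied in the last two layers. The final state is

$$\Gamma a+r(a),$$

where $r(a)$ is the sum of the idle state and two MLP outputs. The map $r$ is continuous, and $|r|\le\kappa_1$ for a constant $\kappa_1$ independent of $R$.

Take $R\ge30(1+\kappa_1)$ and any $z\in B$. By Lemma B.4, the correspondence

$$a\longmapsto\{a'\in RQ:\Gamma a'=z-r(a)\}$$

has nonempty convex values on the compact convex set $RQ$. Its graph is closed. Kakutani's theorem gives a fixed point, at which the final state equals $z$. None of the events used depends on $z$, which proves part 3. $\square$

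### B.4. Proof of Corollary 4.3

If $T<T^*$, then $H^{T-1}\log N/C\to0$. The best cosine for a string is a 1-Lipschitz function of its target, so its mean absolute deviation from $s(u)$ is $O(C^{-1/2})$. By Theorem 4.1, the average of these best cosines tends to zero in $L^1$. This bounds $\mathrm{Fit}$ from above. The untuned model bounds it from below by a quantity tending to zero.

If $T\ge T^*$, then $\Lambda\to\infty$. Choose a routing for each string by Theorem 4.2(2), and realize them together by Proposition 3.1.

If $T\ge T^*+1$, then $\Lambda/H\to\infty$. Apply Theorem 4.2(3), a union bound over strings, and Proposition 3.1. $\square$

### B.5. Auxiliary Results

We use the following published facts. The first three can be found in Vershynin (2018).

- Width is unchanged by convex hulls and is additive under Minkowski sums. An $L$-Lipschitz map increases it by a factor of at most $L$.
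- A set of $n$ points in $B$ has width at most $\sqrt{2\log n}$. If their pairwise distances are at least $\delta$, its width is at least $c\delta\sqrt{\log n}$ (Sudakov).
- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$. For $m\ge\ell$, the singular values of a standard Gaussian $m\times\ell$ matrix lie within $\sqrt\ell+s$ of $\sqrt m$, except with probability $2e^{-cs^2}$.
- The singular value distribution of a $C\times C$ matrix with independent $\mathcal N(0,1/C)$ entries converges to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ (the quarter-circle law).
- If a point lies in the convex hull of each of $d+1$ finite subsets of $\mathbb R^d$, it is a convex combination of one point from each (the colorful Carathéodory theorem; Bárány, 1982).
- A uniformly random subspace of codimension $C$ misses a given closed subset of the unit sphere of width at most $\sqrt C/4$, except with probability $\kappa e^{-cC}$ (Gordon, 1988).

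**Lemma B.1 (Gaussian images).** *Let $S\subset\mathbb R^m\times\mathbb R^\ell$ be bounded, with $|y|\le r$ for $(x,y)\in S$. Let $W\in\mathbb R^{m\times\ell}$ have independent $\mathcal N(0,1/C)$ entries, and put $F=w(\{x+Wy:(x,y)\in S\})$. Then*

$$\Pr(|F-\mathbb EF|>s)\le2e^{-Cs^2/2r^2},\qquad\mathbb EF\ge w(\{x\}).$$

*If $x=0$ throughout $S$, then $\mathbb EF$ lies between $\frac34\sqrt{m/C}\,w(\{y\})$ and $\sqrt{m/C}\,w(\{y\})$.*

*Proof.* Changing $W$ by $\Delta$ changes $F$ by at most $r\,\mathbb E|\Delta^\top g|\le r\|\Delta\|_F$, which gives concentration. Since $F$ is convex in $W$, Jensen's inequality gives the lower bound. Finally, given $g$, the vector $W^\top g$ is $|g|/\sqrt C$ times a standard Gaussian vector, and $\frac34\sqrt m\le\mathbb E|g|\le\sqrt m$. $\square$

**Lemma B.2 (Gordon's form of the Dvoretzky–Milman theorem).** *Let $D\subset B$ be compact, and let $V\in\mathbb R^{d\times C}$ have independent $\mathcal N(0,1/C)$ entries. With probability at least $1-2e^{-d/2}$, every unit $a\in\mathbb R^d$ satisfies*

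$$\frac{w(D)-2\sqrt d}{\sqrt C}\le\max_{y\in D}\langle a,Vy\rangle\le\frac{w(D)+2\sqrt d}{\sqrt C}.$$

*Proof.* Compare $X_{a,y}=\sqrt C\langle a,Vy\rangle$ with $Y_{a,y}=\langle g,y\rangle+\langle g',a\rangle$, where $g,g'$ are independent standard Gaussians. We have

$$\mathbb E(X_{a,y}-X_{a',y'})^2=|y-y'|^2+\langle y,y'\rangle|a-a'|^2\le\mathbb E(Y_{a,y}-Y_{a',y'})^2,$$

with equality when $a=a'$. Under these conditions, the comparison theorems of Sudakov–Fernique and Gordon (1985) give

$$\mathbb E\max X\le\mathbb E\max Y\le w(D)+\sqrt d,$$

$$\mathbb E\min_a\max_yX\ge\mathbb E\min_a\max_yY\ge w(D)-\sqrt d.$$

Both extrema of $X$ are 1-Lipschitz functions of $\sqrt C\,V$. Apply concentration with deviation $\sqrt d$. $\square$

**Lemma B.3 (Normalization and pruning).** *Allow $0\le\varepsilon\le1$, with $\nu(0)=0$.*

1. *The map $\nu$ is 2-Lipschitz on $\{|x|\ge1/2\}$.*
2. *If $G$ is finite and has radius at most $r$, then $w(\nu(G))\ge w(G)/(r+1)-1$.*
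3. *A finite $D\subset B$ with $w(D)\ge\omega>0$ has a subset with width in $[\omega,\omega+1]$.*

*Proof.* The vector $\nu(x)$ consists of the first $C$ coordinates of the direction of $(x,\sqrt\varepsilon)$. Outside $\frac12B$, the direction map is twice the nearest-point projection onto $\frac12B$. This proves part 1.

For part 2, fix $x_0\in G$. Considering separately the two signs of $\max_G\langle g,x\rangle$ gives

$$\max_G\langle g,\nu(x)\rangle\ge\frac{\max_G\langle g,x\rangle}{r+1}-|\langle g,\nu(x_0)\rangle|.$$

Now take expectations.

For part 3, delete points one at a time. Deleting $y$ while retaining $y'$ lowers the width by at most $\mathbb E\langle g,y-y'\rangle_+<1$, and a single point has width zero. $\square$

**Lemma B.4 (A block version of Kashin, 1977).** *For $\Gamma$ and $Q$ as in B.3, with high probability $\Gamma Q\supset\frac1{30}B$.*

*Proof.* The support function of $\Gamma Q$ is

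$$z\longmapsto H^{-1/2}\sum_{h=1}^{2H}|(\Gamma^\top z)_h|.$$

Let $S$ be the set of unit vectors $v\in\mathbb R^{2C}$ with $\sum_h|v_h|\le\sqrt H/8$. If $S$ is nonempty, then

$$w(S)\le\frac{\sqrt H}8\,\mathbb E\max_h|g_h|\le\frac{\sqrt H}8\Big(\sqrt d+\sqrt{2\log(2H)}\Big)\le\frac{\sqrt C}4.$$

The range of $\Gamma^\top$ is a uniformly random subspace of codimension $C$, so with high probability it misses $S$. With high probability, the least singular value of $\Gamma^\top$ is also at least $0.3$. The support function is then at least $0.3/8>1/30$ on the unit sphere. $\square$
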